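\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}
\newcommand\ff{{\mathbb F}}
\newcommand\bfy{{\boldsymbol y}}
\newcommand\bfv{{\boldsymbol v}}
\newcommand\bfw{{\boldsymbol w}}
\newcommand\cB{{\mathcal B}}
\newcommand\cF{{\mathcal F}}
\newcommand\cI{{\mathcal I}}
\newcommand\cM{{\mathcal M}}
\newcommand\cN{{\mathcal N}}
\DeclareMathOperator{\wdeg}{wdeg}

\title{\LARGE\bf Limits of Algebraic Soft-Decision Decoding of
Reed-Solomon Codes with Hidden Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Reed-Solomon codes in large characteristic can be list decoded within
a gap $\epsilon$ of capacity by interpolating a polynomial in the
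message and its derivatives up to order $\exp(O(1/\epsilon))$. We
prove that exponential order is necessary for the usual guarantee of
such a decoder, namely that the score exceeds the weighted degree. The
bound holds for every sufficiently long Reed-Solomon code over every
finite field, whatever the interpolation space and the multiplicities.
It covers Hamming errors and, more generally, additive channels with a
fixed number of likely error values and a positive fraction of
arbitrary errors. For codes on multiplicative subgroups in large
characteristic, with fixed integers as the likely values, the least
sufficient order is $e^{H/\epsilon}$ up to a factor polynomial in
$1/\epsilon$, where $H$ is the entropy of the error type. This is
essentially the alphabet size at which the Shannon capacity of the
channel reaches the code rate. We also prove a strong converse, with a
smaller exponent, for random channel noise. The lower bounds concern
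the interpolation method and not the size of the list.
\end{abstract}

\section{Introduction}

Interpolation decoders of Reed-Solomon (RS) codes construct a
polynomial $Q$ with zeros of prescribed multiplicities. A codeword is
guaranteed to be found if its score, the sum of the multiplicities
along it, exceeds the weighted degree of $Q$. This threshold condition
underlies the algorithm of Guruswami and Sudan \cite{GS} and the
algebraic soft-decision decoding (ASD) of Koetter and Vardy \cite{KV}.
Koetter \cite{KO} optimized the multiplicities for additive cost
functions. Duggan and Barg \cite{DB} used the condition to estimate
the error radius and the error probability of ASD on additive
channels. Their gains were confined to low and medium rates.

The reach of the method changed in 2026. Extending a first-derivative
construction of Naskr\k{e}cki, Brakensiek et al.\ \cite{BC} let $Q$
depend on the first $d$ derivatives of the message, although these are
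not transmitted, and reached list-decoding capacity over prime fields.
The analysis was developed further in \cite{JE}, \cite{HK} and
\cite{LG}. Order $d=\exp(O(1/\epsilon))$ suffices for a gap $\epsilon$
to capacity \cite{LG}. Since the root-finding step takes time
$q^{O(d)}$, one would like to know whether a better choice of monomials
or multiplicities can make $d$ polynomial in $1/\epsilon$.

The large lists constructed over prime fields in \cite{AG} force only
polynomial growth of $d$. Nor is it enough to show that a particular
count of unknowns and equations fails. The equations may be dependent,
the interpolation space need not be spanned by monomials, and the
multiplicities may be arbitrarily large.

This paper answers the question in the negative. We consider an
additive channel whose error is either one of a few likely values or,
with probability $\tau\in(0,1)$, an arbitrary symbol. Let $H$ be the
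entropy of this choice, let $H_0=-(1-\tau)\ln(1-\tau)$, and let the
rate be $1-\tau-\epsilon$, where $\epsilon$ is small and the code is
long. Denote by $d^*$ the least order at which the threshold condition
can be met, for every received word, on all typical error patterns. In
Section~\ref{sect:pfm} we prove that
\begin{equation}\label{eq:main}
c\,\epsilon^2e^{H_0/\epsilon}\le d^*\le
\lceil 22\,\epsilon^{-1}e^{H/\epsilon}\rceil
\end{equation}
for every RS code, with $c>0$ depending only on the noise law. If the
evaluation points form a multiplicative subgroup, the likely values
are fixed integers, and the characteristic is large, then $H_0$ can be
replaced with $H$. For these codes, $d$ derivatives are worth as much
to the decoder as an alphabet of size $d$ is to a random code. In
Section~\ref{sect:pe} we show that exponential order is needed on
actual channel outputs as well, and we draw a consequence of the upper
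bound for high-rate codes.

The lower bounds are our main contribution, and we know of no earlier
exponential lower bound on the order. The upper bound refines the
counts of \cite{BC,HK,LG} and shows how tight they are. The proofs
borrow several ideas from algebraic geometry, which are credited where
they are used.

\section{Decoding of RS Codes}

\subsection{Notation}

Let $\ff_q$ have characteristic $p$ and let
$\alpha_1,\dots,\alpha_n\in\ff_q$ be distinct. The $[n,k]$ RS code
consists of the vectors $(f(\alpha_1),\dots,f(\alpha_n))$ with
$f\in\ff_q[X]$, $\deg f<k$. We call it {\em cyclic} if the $\alpha_i$
form a multiplicative subgroup, as they do in \cite{DB}. Hasse
derivatives are defined by $f(X+T)=\sum_jf^{[j]}(X)T^j$.

Let $A\subset\ff_q$ be a nonempty set of likely error values, and let
$P$ be a strictly positive probability distribution on $A\cup\{*\}$.
In each position the channel independently draws a {\em type} $s_i$
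from $P$. It adds the error $e_i=s_i$ if $s_i\in A$, and a uniformly
random $e_i\in\ff_q$ if $s_i=*$. Put
\[
\tau=P(*),\qquad H=-\sum_sP(s)\ln P(s),\qquad H_0=-(1-\tau)\ln(1-\tau).
\]
The case $A=\{0\}$ is the $q$-ary symmetric channel. As $q$ grows, the
Shannon capacity in $q$-ary units is $1-\tau-(H+o(1))/\ln q$.

\subsection{ASD with Hidden Derivatives}

A polynomial of {\em order} $d$ is a polynomial $Q(X,Y_0,\dots,Y_d)$.
We write $Q[f]=Q(X,f,f^{[1]},\dots,f^{[d]})$. The total degree in the
$Y_j$ is $\deg_YQ$. The weighted degree $\wdeg Q$ gives weight $1$ to
$X$ and $k-1-j$ to $Y_j$. We always assume that $k\ge d+2$.

\subsubsection{Multiplicities}
The following are the interpolation conditions of \cite{BC}. For $d=0$
they are those of \cite{GS,KV}.

\begin{defn}
Given a point $(\alpha,z)$, expand $Q\ne0$ in the variables
\[
T=X-\alpha,\qquad E=\sum_{j=0}^d(-T)^jY_j-z,\qquad Y_1,\dots,Y_d.
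\]
The {\em multiplicity} $\mu_{\alpha,z}(Q)$ is the least value of
$s+(d+1)e$ over the monomials $T^sE^eY_1^{b_1}\cdots Y_d^{b_d}$ that
occur. We put $\mu_{\alpha,z}(0)=\infty$.
\end{defn}

Multiplicities add under products. Part (a) of the next lemma shows
that no weaker condition on $Q$ can guarantee the same order of
vanishing.

\begin{lem}\label{lem:mult}
(a) $\mu_{\alpha,z}(Q)$ is the least order of vanishing of $Q[f]$ at
$\alpha$, taken over all power series $f$ in $T$ with constant term $z$
and coefficients in the algebraic closure.

(b) If $X-\alpha$ does not divide $Q$, then
$\sum_z\mu_{\alpha,z}(Q)\le(d+1)\deg_YQ$.
\end{lem}
\begin{IEEEproof}
(a) Let $f=z+\sum_{j\ge1}c_jT^j$. Since
$\sum_{j\ge0}(-T)^jf^{[j]}=z$, we have
$E[f]=(-1)^dc_{d+1}T^{d+1}+\cdots$, while $Y_j[f]=c_j+\cdots$ for
$j\ge1$. Thus $Q[f]$ is divisible by $T^\mu$, where
$\mu=\mu_{\alpha,z}(Q)$, and the coefficient of $T^\mu$ is a nonzero
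polynomial in $c_1,\dots,c_{d+1}$.

(b) Modulo $T$ we have $E=Y_0-z$. If $(Y_0-z)^{e_z}$ exactly divides
$Q(\alpha,Y_0,\dots,Y_d)$, then $\mu_{\alpha,z}(Q)\le(d+1)e_z$, and
$\sum_ze_z\le\deg_YQ$.
\end{IEEEproof}

\subsubsection{Threshold Condition}

\begin{defn}
The {\em score} of $\bfv\in\ff_q^n$ with respect to $Q\ne0$ is
$S_Q(\bfv)=\sum_i\mu_{\alpha_i,v_i}(Q)$. We say that $Q$
{\em certifies} $\bfv$ if $S_Q(\bfv)>\wdeg Q$.
\end{defn}

If $Q$ certifies the codeword of $f$, then $Q[f]$ has more zeros than
its degree, and so $Q[f]=0$.

\subsubsection{Size of the List}
The equation $Q[f]=0$ is solved by the method of Kopparty \cite{KP}.
We include a proof because we need to allow $\deg_YQ\ge p$.

\begin{lem}\label{lem:list}
Let $p\ge k$, and let $Q\ne0$ be a polynomial of order $d$ over $\ff_q$
with $\wdeg Q\le D$, $D\ge1$. Then $Q[f]=0$ has at most $D(qD)^{d+2}$
solutions $f\in\ff_q[X]$ with $\deg f<k$. They can be found in time
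$(qD)^{O(d+1)}$.
\end{lem}
\begin{IEEEproof}
We use induction on $\deg_YQ\le D$, each step accounting for at most
$(qD)^{d+2}$ solutions. There are none if $\deg_YQ=0$. If all
$\partial Q/\partial Y_j$ vanish, write $Q=\sum_{i<p}X^iQ_i^p$. Then
$Q[f]=0$ implies $Q_i[f]=0$ for all $i$, and we pass to a nonzero
$Q_i$.

Otherwise let $j$ be the largest index with
$Q'=\partial Q/\partial Y_j\ne0$. Solutions with $Q'[f]=0$ are covered
by induction. For any other solution, $Q'[f](x)\ne0$ at some $x$ in a
fixed extension field of size in $(D,qD]$. We claim that $x$ and
$f^{[0]}(x),\dots,f^{[d]}(x)$ determine $f$. Put $T=X-x$ and suppose
that $g-f=cT^r+\cdots$ with $c\ne0$ and $d<r<k$. The variables $Y_i$,
$i>j$, occur in $Q$ only through their $p$th powers, and $r<p$. Hence
\[
Q[g]-Q[f]\equiv Q'[f](x)\binom rjc\,T^{r-j}\not\equiv0\pmod{T^{r-j+1}}.
\]
This proves the claim and computes the coefficients of $f$ one at a
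time.
\end{IEEEproof}

\section{ASD Error Correction Performance}\label{sect:pfm}

\subsection{Setting}

We fix $|A|$ and the probabilities $P$, take $\epsilon>0$ small, and put
$R=1-\tau-\epsilon$ and $k=\lceil Rn\rceil$. The length $n$ is large in
terms of the other parameters, uniformly in the field and in the
evaluation points. For a received word $\bfy$, let $\cB(\bfy)$ be the
set of $\bfv\in\ff_q^n$ such that each $a\in A$ occurs at least $P(a)n$
times in $\bfy-\bfv$. For $A=\{0\}$ this is the Hamming ball of radius
$\tau n$.

\begin{defn}
Let $d^*$ be the least $d$ such that for every $\bfy\in\ff_q^n$ some
nonzero polynomial of order $d$ over $\ff_q$ certifies all of
$\cB(\bfy)$.
\end{defn}

The polynomial may depend on $\bfy$ in any way. We will bound its
{\em mean score}
\[
\bar S_Q=\sum_{i=1}^n\sum_{a\in A}P(a)\,\mu_{\alpha_i,y_i-a}(Q).
\]

\begin{prop}\label{prop:ball}
Fix $d$ and $\eta>0$, and let $n$ be large. If for some $\bfy$ every
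nonzero $Q$ of order $d$ satisfies $\bar S_Q\le(1-\eta)\wdeg Q$, then
$d^*>d$.
\end{prop}
\begin{IEEEproof}
Suppose that $Q$ certifies $\cB(\bfy)$. Division by $X-\alpha_i$ lowers
the weighted degree and every score by one, so we may assume that $Q$
has no such factor. Choose at random disjoint sets of positions $I_a$
of sizes $\lceil P(a)n\rceil$. Put $v_i=y_i-a$ on $I_a$ and take $v_i$
uniform elsewhere. By Lemma~\ref{lem:mult}(b) and $q\ge n$, the
expected score is at most
\[
(1+O(1/n))\bar S_Q+(d+1)\deg_YQ\le(1-\eta+O(1/n))\wdeg Q,
\]
a contradiction. By Lemma~\ref{lem:mult}(a), polynomials of lower order
are covered as well.
\end{IEEEproof}

\subsection{Reduction to a Fixed Interpolation Space}

In this subsection we show that if good interpolation polynomials exist
for any reason, then a count of unknowns and equations in one fixed
space accounts for them. The first step removes large multiplicities.
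It uses Frobenius roots, as in the theory of symbolic powers and test
ideals \cite{HH,BM}.

\begin{lem}\label{lem:scale}
Let $Q\ne0$ have order $d$ over a perfect field of characteristic $p$,
and let $\theta>0$ be real. There is a polynomial $Q'\ne0$ of order $d$
with $\wdeg Q'\le\theta\wdeg Q$ and
$\mu_{\alpha,z}(Q')\ge\theta\mu_{\alpha,z}(Q)-(d+3)$ for all
$(\alpha,z)$.
\end{lem}
\begin{IEEEproof}
The multiplicities of $Q$ are bounded, by Lemma~\ref{lem:mult}(b). Let
$u$ be a power of $p$ exceeding all of them, and put
$G=Q^{\lfloor\theta u\rfloor}$. There is a unique expansion
$G=\sum_\pi\pi\,G_\pi^u$, where $\pi$ runs over the monomials in
$X,Y_0,\dots,Y_d$ with all exponents below $u$. Let $Q'$ be a nonzero
$G_\pi$. Different terms share no monomials, so
$u\wdeg Q'\le\wdeg G$.

Fix a point and let $\mu=\mu_{\alpha,z}(Q)$. Each monomial
$T^sE^eY^b$ of $G$ is divisible by the $u$th power of
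$T^{\lfloor s/u\rfloor}E^{\lfloor e/u\rfloor}$. Hence
$G=\sum_jK_jL_j^u$, where each $L_j$ has multiplicity at least
$\lfloor\theta u\rfloor\mu/u-(d+2)\ge\theta\mu-(d+3)$. Expanding the
$K_j$ in the same way as $G$ and using uniqueness gives
$G_\pi=\sum_jK_{j,\pi}L_j$.
\end{IEEEproof}

Call $\bfy$ a {\em $J$-random} word if its entries in
$J\subseteq\{1,\dots,n\}$ are independent and uniform in $\ff_q$ and
its other entries are fixed. Let $F\supset\ff_q$ be algebraically
closed and of infinite transcendence degree. For a multiplicity matrix
$\cM=(m_{i,a})$ and $\bfy\in F^n$, let $\cI_D(\bfy)$ be the space of
polynomials of order $d$ over $F$ with
\[
\wdeg Q\le D,\qquad \mu_{\alpha_i,y_i-a}(Q)\ge m_{i,a}
\quad(1\le i\le n,\ a\in A).
\]
Put $\bar S(\cM)=\sum_{i,a}P(a)m_{i,a}$. The last step of the next
proof is an elementary form of the uniqueness of the Harder-Narasimhan
filtration, whose use for interpolation problems goes back to
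\cite{FW}.

\begin{lem}\label{lem:rigid}
Fix $d$, $\gamma\in[1-\tau,1]$ and $\eta>0$, and let $n$ be large.
Suppose that for a $J$-random word, with probability greater than
$2^{-n}$, some $Q\ne0$ of order $d$ satisfies
$\bar S_Q>(\gamma+\eta)\wdeg Q$. Then there exist $\cM$ and an integer
$D$ with $\gamma D<\bar S(\cM)$, a subfield $F_0\supset\ff_q$ of $F$, a
word $\bfy\in F^n$, and a nonzero $F(X)$-subspace
$\cF\subset F(X)[Y_0,\dots,Y_d]$ such that
\begin{enumerate}
\item[(i)] $\cF$ is spanned by polynomials with coefficients in $F_0$;
\item[(ii)] $\cF$ is spanned by elements of $\cI_D(\bfy)$;
\item[(iii)] $y_i$ is transcendental over $F_0$ for every $i\in J$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Constants in this proof may depend on $P,\epsilon,d,\eta$. Apply
Lemma~\ref{lem:scale} with $\theta\wdeg Q=(d+4)n/\eta$. This replaces
$Q$ with a polynomial such that $\wdeg Q=O(n)$ and
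$\bar S_Q>\gamma\wdeg Q+n$. Division by $X-\alpha_i$ lowers $\bar S_Q$
by $1-\tau\le\gamma$ and so preserves this inequality. After all such
divisions, $\deg_YQ=O(1)$ and Lemma~\ref{lem:mult}(b) bound the
multiplicities at the $\alpha_i$ by a constant $M$. Thus there are
$e^{O(n)}$ possible pairs $(\cM,D_0)$ of a multiplicity matrix and a
weighted degree, all with $\bar S(\cM)>\gamma D_0+n$. If $\bfy,\bfy'$
differ only in position $i$, then
\begin{equation}\label{eq:move}
(X-\alpha_i)^M\cI_D(\bfy)\subseteq\cI_{D+M}(\bfy').
\end{equation}

Call a word {\em generic} if it has the fixed entries outside $J$ and
its entries in $J$ are algebraically independent over $\ff_q$. Any two
generic words are conjugate under an automorphism of $F$ over $\ff_q$.
Put $D_1=D_0+\lfloor n/2\rfloor$, and consider a pair for which
$\cI_{D_1}$ is zero at generic words. Some maximal minor of the linear
system defining $\cI_{D_1}$ is then a nonzero polynomial in the $y_i$,
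$i\in J$. It has degree $O(1)$ in each $y_i$, since $y_i$ enters $O(1)$
equations, with degree $O(1)$.

Substitute the random entries into this minor one at a time, skipping
any entry that would make it identically zero. Each is skipped with
conditional probability $O(1/q)$. As $q\ge n$, more than $n/(3M)$
entries are skipped with probability $e^{-\Omega(n\ln n)}$. Otherwise
the random word differs in at most $n/(3M)$ places from a word at which
$\cI_{D_1}=0$, and (\ref{eq:move}) shows that $\cI_{D_0}=0$ at the
random word. By the union bound and the hypothesis, there must be a
pair $(\cM,D_0)$ with $\cI_{D_1}\ne0$ at generic words.

Fix this pair. For generic $\bfy$ let $\cF_D(\bfy)$ be the $F(X)$-span
of $\cI_D(\bfy)$. Its dimension $\rho(D)$ does not depend on $\bfy$. On
$[D_1,D_0+n]$ the function $\rho$ is positive, nondecreasing and
$O(1)$. Hence $\rho(D)=\rho(D+M)$ for some $D$ in this interval, and
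$\gamma D<\bar S(\cM)$. For generic words differing in one position,
(\ref{eq:move}) gives
$\cF_D(\bfy)\subseteq\cF_{D+M}(\bfy')=\cF_D(\bfy')$, so these spaces
are equal. Now take generic words $\bfy,\bfy'$ whose entries in $J$ are
jointly algebraically independent, and pass from one to the other a
position at a time. We get $\cF_D(\bfy)=\cF_D(\bfy')$. Let $\cF$ be
this space and let $F_0=\ff_q(\bfy')$.
\end{IEEEproof}

Given such a space $\cF$, let $\cN=\cF\cap F[X,Y_0,\dots,Y_d]$. This is
a free $F[X]$-module of rank $\rho=\dim\cF$. It has a reduced basis
$Q_1,\dots,Q_\rho$, meaning that
\[
\wdeg\sum_ju_j(X)Q_j=\max_j(\deg u_j+\delta_j),\qquad
\delta_j=\wdeg Q_j.
\]
Any basis minimizing $\delta=\sum_j\delta_j$ is reduced. For $z\in F$,
let $\lambda_i(z)$ be the codimension over $F$ of the submodule of
$\cN$ defined by $\mu_{\alpha_i,z-a}\ge m_{i,a}$, $a\in A$.

\begin{lem}\label{lem:count}
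Properties (i)--(iii) imply that
\begin{equation}\label{eq:count}
\delta+\sum_{i=1}^n\lambda_i(y_i)\le\rho D.
\end{equation}
Properties (i) and (iii) imply, for any multiplicities, that
$\lambda_i(z)\le\lambda_i(y_i)$ for all $i\in J$ and $z\in F$.
\end{lem}
\begin{IEEEproof}
The $i$th submodule contains $(X-\alpha_i)^t\cN$ for large $t$. By the
Chinese remainder theorem, the intersection of the $n$ submodules has
codimension $\sum_i\lambda_i(y_i)$. By (ii) it contains $\rho$
independent elements of weighted degree at most $D$. They generate a
submodule whose codimension is the degree of their determinant in the
basis $(Q_j)$, which is at most $\sum_j(D-\delta_j)$. Finally,
$\lambda_i(z)$ is the rank of a matrix with entries in $F_0[z]$, and
this rank is largest at a transcendental point.
\end{IEEEproof}

\subsection{A Lower Bound for Every Code}

We use the following result from the theory of Okounkov bodies
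\cite{OK}.

\begin{lem}\label{lem:ok}
{\rm\cite[Prop.~2.1]{LM}} Let $\Gamma_r\subset\mathbb N^m$, $r\ge1$,
satisfy $\Gamma_r+\Gamma_{r'}\subseteq\Gamma_{r+r'}$. Suppose that
$\bigcup_r\Gamma_r/r$ is bounded, with closed convex hull $\Delta$, and
that the vectors $(g,r)$, $g\in\Gamma_r$, generate the group
$\mathbb Z^{m+1}$. Then $|\Gamma_r|/r^m\to\mathrm{vol}\,\Delta>0$.
\end{lem}

Since $\Gamma_r\subseteq r\Delta\cap\mathbb Z^m$, the set $\Gamma_r$
contains all but $o(r^m)$ lattice points of $r\Delta$. The same
asymptotics therefore holds within any half-space.

\begin{thm}\label{thm:all}
Fix $P$ and $\sigma\in(0,1]$. There is a constant $c>0$ with the
following property. Let $\epsilon$ be sufficiently small, let
$d+1\le c\,\epsilon^2e^{\sigma H_0/\epsilon}$, and let $n$ be
sufficiently large. Consider any $[n,k]$ RS code over any finite field
and a $J$-random word with $|J|\ge\sigma n$. With probability at least
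$1-2^{-n}$, every nonzero $Q$ of order $d$ satisfies
\[
\bar S_Q\le(1-\epsilon^2)\wdeg Q.
\]
\end{thm}

The idea is as follows. Near capacity, the multiplicities attained in
the interpolation space must be sharply concentrated. Their
distribution function is log-concave, however, and is already about
$1/d$ close to the origin. This leaves a relative spread of order
$1/\ln d$.

\begin{IEEEproof}
Implied constants in this proof depend only on $P$ and $\sigma$.
Suppose that the conclusion fails, and apply Lemma~\ref{lem:rigid} with
$\gamma=1-2\epsilon^2$ and $\eta=\epsilon^2$. In each position keep only
the largest multiplicity $m_i$, which is imposed at a point
$(\alpha_i,z_i)$, and write $\mu_i=\mu_{\alpha_i,z_i}$. Then
\begin{equation}\label{eq:beta}
D<\beta\sum_im_i,\qquad \beta=(1-\tau)/\gamma=1-\tau+O(\epsilon^2).
\end{equation}
Let $\cF^r$ be the span of the products of $r$ elements of $\cF$. It
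satisfies (i)--(iii) with $rm_i$ and $rD$. Replace $\cF$ with
$\cF^r\cdot\langle1,Y_0,\dots,Y_d\rangle$, $m_i$ with $rm_i$, and $D$
with $rD+k$, where $r$ is so large that (\ref{eq:beta}) persists. Let
$B\le D/(k-1-d)$ be the largest $Y$-degree in the new $\cF$.

From now on $n$ is fixed and $r\to\infty$. Define
$\cN_r,\rho_r,\delta^{(r)}$ from $\cF^r$ as above, and let
$\lambda_{i,r}(t)$ be the codimension of $\{\mu_i\ge t\}$ in $\cN_r$.
Pass to a subsequence along which $\delta^{(r)}/(r\rho_r)$ tends to a
limit $\bar\delta\in[0,D]$.

{\em Step 1: the limiting distributions.} Fix $i$. To $Q\ne0$ assign
the lexicographically least vector $(s+(d+1)e,e,b_1,\dots,b_d)$ among
its monomials at $(\alpha_i,z_i)$. This vector is additive under
products. By Gaussian elimination, $\lambda_{i,r}(t)$ is the number of
vectors arising from $\cN_r$ with first coordinate below $t$.
Multiplication by $T$ shows that
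$\lambda_{i,r}(t+1)-\lambda_{i,r}(t)$ is nondecreasing. It equals
$\rho_r$ for $t\ge(d+1)rB$, because then
$\{\mu_i\ge t+1\}=T\{\mu_i\ge t\}$ by Lemma~\ref{lem:mult}(b).

Let $\Gamma_r$ consist of the vectors from $\cN_r$ with first
coordinate at most $rx_1$, for a large constant $x_1$. The module
$\cN_1$ contains $Q,TQ,EQ,Y_1Q,\dots,Y_dQ$ for some $Q\ne0$, so
Lemma~\ref{lem:ok} applies. It follows that $\rho_r/r^{d+1}$ has a
positive limit and that
\[
\frac{\lambda_{i,r}(\lceil rx\rceil)}{r\rho_r}\to\int_0^xG_i .
\]
Here $G_i(x)$ is, for $x<x_1$, the normalized volume of the section of
$\Delta$ with first coordinate $x$, and $G_i=1$ beyond $(d+1)B$. Thus
$G_i$ is a distribution function on $[0,\infty)$. It is log-concave by
the Brunn-Minkowski inequality. Put
\[
h_i=\int_0^\infty(1-G_i),\qquad
\psi_i=\int_0^\infty\max(\beta-G_i,0),\qquad \Sigma=\sum_ih_i .
\]
Note that $\psi_i\le\beta h_i$. In the limit, (\ref{eq:count}) reads
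$\bar\delta+\sum_i\int_0^{m_i}G_i\le D<\beta\sum_im_i$. Hence
\begin{equation}\label{eq:up}
\bar\delta\le\sum_i\psi_i\le\beta\Sigma .
\end{equation}
Since $\int_0^{m_i}G_i\ge m_i-h_i$, the same inequality gives
$\Sigma>(1-\beta)\sum_im_i>(1-\beta)D$. Therefore $B=O(\Sigma/n)$.

{\em Step 2: a bound on the means.} We claim that for every set $I$ of
at least $k$ positions,
\begin{equation}\label{eq:mean}
\sum_{i\in I}h_i\le b\,\bar\delta,\qquad b=\frac{|I|+d}{k-1-d}.
\end{equation}
For any $Q\ne0$ there is an $f$ of degree at most $|I|+d$ with
$f(\alpha_i)=z_i$ on $I$ and $Q[f]\ne0$. Indeed, we may also prescribe
$d+1$ Taylor coefficients of $f$ at one further point. Let $(Q_j)$ be
the reduced basis of $\cN_r$. If $Q=\sum_ju_jQ_j$ with
$\deg u_j<|I|t-b\delta_j$, then $\deg Q[f]<|I|t$. So no nonzero $Q$ of
this form has $\mu_i(Q)\ge t$ throughout $I$, which means that
\[
\rho_r|I|t-b\,\delta^{(r)}\le\sum_{i\in I}\lambda_{i,r}(t).
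\]
Taking $t=(d+1)rB$ and passing to the limit proves (\ref{eq:mean}).

With $I=\{1,\dots,n\}$ and $n$ large we obtain
\begin{equation}\label{eq:low}
\bar\delta\ge(R-\epsilon^2)\Sigma .
\end{equation}
Next let $J'$ consist of the $\min(|J|,n-k)$ positions of $J$ with the
smallest $h_i$, and let $I$ be its complement. By (\ref{eq:up}) and
(\ref{eq:mean}), $\sum_Ih_i\le(|I|/n+O(\epsilon))\Sigma$. Since
$|J|/|J'|=O(1)$,
\begin{equation}\label{eq:J}
\sum_{i\in J}h_i\ge\frac{|J|}{|J'|}\sum_{i\in J'}h_i
\ge(\sigma-O(\epsilon))\Sigma .
\end{equation}

{\em Step 3: mass near the origin.} Let $i\in J$,
$x_0=\epsilon^2\Sigma/n$ and
$s=\lceil2(d+1)B/x_0\rceil=O((d+1)/\epsilon^2)$. Impose multiplicity $t$
on $\cN_r$ at $s$ distinct points $(\alpha_i,z)$. By
Lemma~\ref{lem:count}, the codimension is at most $s\lambda_{i,r}(t)$.
By Lemma~\ref{lem:mult}(b), every solution is divisible by $T^j$ for
some $j\ge t-(d+1)rB/s$. Hence
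$s\lambda_{i,r}(t)\ge\rho_r(t-(d+1)rB/s)$. In the limit
$s\int_0^{x_0}G_i\ge x_0/2$, so $G_i(x_0)\ge1/(2s)$. Put
$\omega=\ln(1/\beta)$. For a suitable constant $C$ we then have
\[
G_i(x_0)\ge e^{-\Lambda},\qquad
\Lambda=\ln\big(C(d+1)/\epsilon^2\big)\ge\omega .
\]

{\em Step 4: log-concavity.} For $i\in J$, the function
$\phi(u)=\inf\{x:G_i(x)\ge e^{-u}\}$ is nonnegative, nonincreasing and
convex, and $\phi(\Lambda)\le x_0$. It follows that
\[
\phi(u+\omega)\le(1-\omega/\Lambda)\phi(u)+x_0\qquad(u\ge0).
\]
This is convexity on $[u,\Lambda]$ when $u+\omega\le\Lambda$, and
monotonicity otherwise. Also
\[
h_i=\int_0^\infty\phi(u)e^{-u}du,\qquad
\psi_i=\beta\int_0^\infty\phi(u+\omega)e^{-u}du .
\]
Thus $\psi_i\le\beta(1-\omega/\Lambda)h_i+x_0$ for $i\in J$. Use this in
(\ref{eq:up}), with $\psi_i\le\beta h_i$ outside $J$, and apply
(\ref{eq:low}) and (\ref{eq:J}). After division by $\Sigma$,
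\[
R-\epsilon^2\le\beta-(\sigma-O(\epsilon))\frac{\beta\omega}{\Lambda}
+\epsilon^2 .
\]
Here $\beta-R=\epsilon+O(\epsilon^2)$ and
$\beta\omega=H_0+O(\epsilon^2)$. Hence
$\Lambda\ge\sigma H_0/\epsilon-O(1)$, which contradicts the assumption
on $d$ if $c$ is small enough.
\end{IEEEproof}

\subsection{The Exact Exponent for Cyclic Codes}

In this subsection $A$ is a fixed set of integers, read modulo the
characteristic. Over a prime field of size somewhat below
$e^{H/\epsilon}$, the rate $R$ exceeds capacity, and the lists are too
large to satisfy an equation of low order. We carry this obstruction
first to large characteristic and then to long codes. The counting of
cosets is the classical one (cf.\ \cite{JH}). Specializing and
symmetrizing an interpolation problem are devices of Nagata \cite{NA}.

Choose a prime $\ell$ with
$\frac12e^{H/\epsilon-1}\le\ell\le e^{H/\epsilon-1}$, and put
$N=\ell-1$ and $\kappa=\lfloor RN\rfloor$. Let $\wdeg_\kappa$ denote
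the weighted degree with $\kappa$ in place of $k$.

\begin{lem}\label{lem:short}
There is a constant $c>0$ such that the following holds for small
$\epsilon$, for $d+1\le c\,\epsilon^2e^{H/\epsilon}$, and for all $p$
exceeding a bound that depends on $A,P,\epsilon$. There is a function
$w$ from the $N$th roots of unity in $F$ to $\ff_p$ such that, if
$Q\ne0$ has order $d$ and $\mu_{x,w(x)-a}(Q)\ge m(a)\ge0$ for all these
roots $x$ and all $a\in A$, then
\[
N\sum_aP(a)m(a)\le(1-3/\ell)\wdeg_\kappa Q .
\]
\end{lem}
\begin{IEEEproof}
Let $\nu(a)=\lceil P(a)(N+8)\rceil$. Since $\tau>0$, these numbers sum
to less than $N$. The number of vectors in $\ff_\ell^N$ in which each
$a\in A$ occurs exactly $\nu(a)$ times is at least
$e^{HN}\ell^{\tau N-O(1)}$. The $[N,\kappa]$ RS code on $\ff_\ell^*$
has $\ell^{N-\kappa}$ cosets. So some coset contains at least
\begin{equation}\label{eq:many}
e^{N(H-\epsilon\ln\ell)}\ell^{-O(1)}\ge e^{\epsilon N}\ell^{-O(1)}
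\end{equation}
of these vectors. Represent it by $\bfw\in\mathbb Z^N$, indexing the
positions by the powers of a primitive root modulo $\ell$.

Put $D_0=\ell N(d+3)\le\ell^3$. Consider the finitely many functions
$m':A\to\{0,\dots,D_0+1\}$ with $\sum_a\nu(a)m'(a)>D_0$. For each of
them, the conditions
\begin{equation}\label{eq:sys}
\wdeg_\kappa Q\le D_0,\qquad\mu_{\zeta^j,w_j-a}(Q)\ge m'(a)
\quad(1\le j\le N,\ a\in A)
\end{equation}
form a linear system over $\mathbb Z[\zeta]$, where $\zeta$ is a
primitive complex $N$th root of unity. Map $\zeta$ to the primitive
root modulo $\ell$. A nonzero solution over $\ff_\ell$ would certify
the codeword $\bfw-{\boldsymbol e}$ for every vector ${\boldsymbol e}$
counted in (\ref{eq:many}). But Lemma~\ref{lem:list} allows at most
$\ell^{4d+11}$ such codewords. Since $\ln\ell\le H/\epsilon$, this is
less than (\ref{eq:many}) when $c$ is small.

Each system therefore has full column rank and a nonzero maximal minor
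in $\mathbb Z[\zeta]$. Let $p$ exceed $N$ and the absolute norms of
these finitely many minors. Map $\zeta$ to a primitive $N$th root of
unity in $F$, and put $w(\zeta^j)=w_j$. Then no system (\ref{eq:sys})
has a nonzero solution over $F$.

If $Q$ violated the conclusion, we would have
$\sum_a\nu(a)m(a)>(1+1/\ell)\wdeg_\kappa Q>0$. Apply
Lemma~\ref{lem:scale} with $\theta=D_0/\wdeg_\kappa Q$. It gives a
nonzero polynomial of weighted degree at most $D_0$, with
multiplicities at least $m'(a)\in\mathbb N$, where
\[
\sum_a\nu(a)m'(a)>(1+1/\ell)D_0-N(d+3)=D_0 .
\]
After truncating $m'$ at $D_0+1$, this is a nonzero solution of one of
the systems.
\end{IEEEproof}

\begin{thm}\label{thm:cyc}
Fix a finite set of integers $A$ and a law $P$. There is a constant
$c>0$ with the following property. Let $\epsilon$ be sufficiently
small, let $d+1\le c\,\epsilon^2e^{H/\epsilon}$, and let $n$ and $p$
exceed a bound that depends on $A,P,\epsilon$. Then for every cyclic
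$[n,k]$ RS code and all but a fraction $2^{-n}$ of the words
$\bfy\in\ff_q^n$, every nonzero $Q$ of order $d$ satisfies
\[
\bar S_Q\le(1-e^{-H/\epsilon})\wdeg Q .
\]
\end{thm}
\begin{IEEEproof}
Suppose not, and apply Lemma~\ref{lem:rigid} with $J=\{1,\dots,n\}$,
$\gamma=1-2/\ell$ and $\eta=1/\ell$. Let $B\le D/(k-1-d)$ be the
largest $Y$-degree in $\cF$. By Lemma~\ref{lem:count},
$\sum_i\max_z\lambda_i(z)\le\rho D-\delta$.

Introduce $Z$ and $V$ by $X=Z^N$ and $V=Z^n$. Note that $p$ does not
divide $nN$. Put $U_j=X^jY_j$. The expansion
\[
f(X(1+t)^N)=\sum_jX^jf^{[j]}(X)\big((1+t)^N-1\big)^j
\]
shows that the analogous quantities for derivatives in $Z$ are obtained
from the $U_j$ by a constant invertible triangular matrix. The same is
true for $V$. We may thus work in $F[Z^{\pm1},U_0,\dots,U_d]$. By
Lemma~\ref{lem:mult}(a), whose proof also applies to power series
coefficients, multiplicities at points with $Z\ne0$ do not depend on
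which of $X,Z,V$ is used as the variable.

Let $\Omega$ be the group of $nN$th roots of unity, and let
$(y_x)_{x\in\Omega}$ be any word. We claim that there is a nonzero
\begin{equation}\label{eq:lift}
Q=\sum_ju_j(Z)Q_j,\qquad\deg u_j\le N(D-\delta_j),
\end{equation}
with multiplicity at least $m_{i,a}$ at $(x,y_x-a)$ whenever
$x^N=\alpha_i$. Near $x$, the variable $Z$ is a power series in
$X-\alpha_i$, so the conditions at $x$ have rank at most
$\lambda_i(y_x)$. In all there are at most $N(\rho D-\delta)$
independent conditions on at least $N(\rho D-\delta)+\rho$ unknowns.
This proves the claim.

Take $w$ from Lemma~\ref{lem:short}. For $g\in\Omega$, let $Q^{(g)}$ be
a polynomial (\ref{eq:lift}) for the word $y_x=w((x/g)^n)$, chosen to
depend only on $g^n$. Form
\[
\tilde Q=V^{N^2dB}\prod_{g\in\Omega}Q^{(g)}(gZ,U_0,\dots,U_d).
\]
This product is invariant under multiplication of $Z$ by $n$th roots of
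unity, so it depends on $Z$ only through $V$. Each factor has a pole of
order at most $NdB$ at $Z=0$, so $\tilde Q$ is a polynomial in $V$ and
the $U_j$. As $g$ varies, $(gx)^N$ takes each value $\alpha_i$ exactly
$N$ times. Hence $\tilde Q$ satisfies the hypothesis of
Lemma~\ref{lem:short}, in the variable $V$, with
$m(a)=N\sum_im_{i,a}$.

If $X$ has weight $1$ and each $U_j$ has weight $k-1$, then every
factor has weighted degree at most $D$, and $V$ has weight $n/N$. Since
$(k-1)N/n\ge\kappa-1$, we get $\wdeg_\kappa\tilde Q\le N^2(D+dB)$. For
large $n$ it follows that
\[
N\sum_aP(a)m(a)=N^2\bar S(\cM)>(1-2/\ell)N^2D
\ge(1-3/\ell)\wdeg_\kappa\tilde Q,
\]
contrary to Lemma~\ref{lem:short}.
\end{IEEEproof}

\subsection{A Matching Error Radius}

The exponent of Theorem~\ref{thm:cyc} is attained by multiplicities
that are affine in the log-likelihoods. The proof uses the derivative
weight of \cite{BC,HK}. A related joint count of the exponents of $E$
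and the $Y_j$ appears in \cite{LG}.

\begin{thm}\label{thm:direct}
Let $4/d<\xi\le1/2$. For any $[n,k]$ RS code and any $\bfy$ there is a
nonzero $Q$ of order $d$, with $\wdeg Q=O(nd\ln(d/\tau))$, that has the
following property. Let $\bfv\in\ff_q^n$. Label $t$ positions with
$s_i=*$ and all the others with $s_i=y_i-v_i\in A$. If
\begin{equation}\label{eq:region}
\sum_{i=1}^n\ln\frac1{P(s_i)}+2\xi n\le(n-k-t)\ln\frac{\xi d}4,
\end{equation}
then $Q$ certifies $\bfv$.
\end{thm}
\begin{IEEEproof}
Put
\[
x=e^{-1/d},\qquad B=\Big\lfloor d\ln\frac{\xi d}4\Big\rfloor,\qquad
l_s=\Big\lceil d\ln\frac1{(1-\xi)P(s)}\Big\rceil ,
\]
so that $\sum_sx^{l_s}\le1-\xi$. We impose multiplicity
$m(a)=\max(B+l_*-l_a,0)$ at $(\alpha_i,y_i-a)$. Let
$h(X)=\prod_i(X-\alpha_i)$ and $|b|=\sum_jjb_j$. For $W\in\mathbb Z$,
seek $Q$ in the span of the independent polynomials
\[
X^ih^sY_0^{b_0}\cdots Y_d^{b_d},\qquad
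0\le i<n,\quad 0\le s<l_*,\quad \textstyle\sum_jb_j\le B,\quad
|b|-s\le W .
\]
They have weighted degree below $nl_*+kB$. Their expansions at an
interpolation point contain only monomials
$T^sE^eY_1^{b_1}\cdots Y_d^{b_d}$ with $e+\sum_jb_j\le B$ and
$|b|-s\le W$. There is one equation for each such monomial with
$s+(d+1)e<m(a)$.

Sum the numbers of unknowns and of equations over $W$ with weights
$(1-x)x^W$. Each monomial then contributes $x^{|b|-s}$. Let
\[
g_j=\sum_{b_0+\dots+b_d=j}x^{|b|}=\prod_{i=1}^j\frac{1-x^{d+i}}{1-x^i}.
\]
Apart from the common factor $nx^{-l_*}/(x^{-1}-1)$, the unknowns give
$(1-x^{l_*})\sum_{j\le B}g_j$. For the equations, sum over $s$ first.
The exponents $b_1,\dots,b_d,e$ then carry the weights $1,\dots,d+1$,
so the equations give at most
$\sum_{a\in A}x^{l_a}\sum_{j\le B}x^{j-B}g_j$.

For $1\le j\le B$ we have $g_j/g_{j-1}\ge1+x^B(1-x^d)\ge1+u$, where
$u=2/(\xi d)$. Under the weights $g_j$, the variable $B-j$ is therefore
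stochastically dominated by a geometric variable with ratio $1/(1+u)$.
Since $x^{-1}-1\le2/d$,
\[
\frac{\sum_{j\le B}x^{j-B}g_j}{\sum_{j\le B}g_j}
\le\frac u{1+u-x^{-1}}\le\frac1{1-\xi}.
\]
Also $\sum_{a\in A}x^{l_a}<(1-\xi)(1-x^{l_*})$. Hence for some $W$ the
unknowns outnumber the equations, and a nonzero $Q$ exists.

The assigned multiplicities give $\bfv$ a score of at least
$(n-t)B+nl_*-\sum_il_{s_i}$. This exceeds $\wdeg Q$ whenever
$\sum_il_{s_i}\le(n-k-t)B$. The latter follows from (\ref{eq:region}),
because $-\ln(1-\xi)+2/d\le2\xi$.
\end{IEEEproof}

\begin{cor}\label{cor:main}
For small $\epsilon$ and large $n$, the bounds (\ref{eq:main}) hold for
every RS code. For cyclic codes, with $A$ a fixed set of integers and
$p$ sufficiently large, they hold with $H$ in place of $H_0$.
\end{cor}
\begin{IEEEproof}
The lower bounds follow from Proposition~\ref{prop:ball},
Theorem~\ref{thm:all} with $\sigma=1$, and Theorem~\ref{thm:cyc}. For
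the upper bound take $\xi=\epsilon/2$ and
$d\ge22\epsilon^{-1}e^{H/\epsilon}$. Given $\bfv\in\cB(\bfy)$, label
exactly $\lceil P(a)n\rceil$ positions with each $a$, and the rest with
$*$. The left side of (\ref{eq:region}) is $n(H+\epsilon)+O(1)$. The
right side is at least $n(H+\epsilon\ln(22/8))-O(1)$, and $22/8>e$.
\end{IEEEproof}

\begin{expl}
{\rm Let $A=\{0\}$ and $\tau=1/2$, so that a code of rate
$1/2-\epsilon$ is to be list decoded from $n/2$ errors. Then $H=\ln2$
and $H_0=H/2$. Every long RS code needs order at least
$2^{(1-o(1))/(2\epsilon)}$. Long cyclic codes in large characteristic
have $d^*=2^{(1+o(1))/\epsilon}$. For Hamming errors $H_0/H\to1$ as
$\tau\to1$, so at low rates the exponent in Theorem~\ref{thm:all} is
nearly exact for every code.}
\end{expl}

\begin{expl}
{\rm Take the typewriter channel of \cite{DB} and let $10\%$ of its
outputs be replaced with random symbols. Then $P(0)=0.72$,
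$P(1)=0.18$, $\tau=0.1$ and $H\approx0.775$. For long cyclic codes in
large characteristic, the largest rate at which order $d$ suffices is
$0.9-(H+o(1))/\ln d$. This is the expression for the Shannon capacity,
with $d$ in place of $q$.}
\end{expl}

\section{ASD Probability of Error Bounds}\label{sect:pe}

A channel output lies close to a codeword, and for that reason it might
admit an interpolation polynomial of unusually small degree. We show
that this does not remove the need for exponential order.

As in \cite{DB}, let the multiplicity of a symbol be determined by the
error value that it implies. Thus an {\em assignment} is a function
$m:A\to\mathbb N$, extended by zero to $\ff_q$. Let $D(m,\bfy)$ be the
least weighted degree of a nonzero polynomial of order $d$ with
multiplicity at least $m(a)$ at all points $(\alpha_i,y_i-a)$. The
threshold condition for the transmitted codeword is the event
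\[
{\mathcal T}_m:\quad\sum_{i=1}^nm(e_i)>D(m,\bfy).
\]

\begin{thm}\label{thm:pe}
Fix $P$ and $0<\sigma<\tau$, and let $c$ be the constant of
Theorem~\ref{thm:all}. Fix a sufficiently small $\epsilon$ and an order
$d$. Suppose that a codeword of any $[n,\lceil Rn\rceil]$ RS code is
sent over the channel, and let $n\to\infty$.

(a) If $d+1\le c\,\epsilon^2e^{\sigma H_0/\epsilon}$, then
$\Pr\{\bigcup_m{\mathcal T}_m\}\le e^{-\Omega(n)}$.

(b) If $d\ge22\epsilon^{-1}e^{H/\epsilon}$, then
$\Pr\{{\mathcal T}_m\}\ge1-e^{-\Omega(n)}$ for some fixed $m$.
\end{thm}
\begin{IEEEproof}
(a) Conditioned on the types, the channel output is $J$-random with
$J=\{i:s_i=*\}$. By the Chernoff bound, except with probability
$e^{-\Omega(n)}$, we have $|J|\ge\sigma n$ and each $a\in A$ occurs at
most $(1+\epsilon^2)P(a)n$ times among the $e_i$. When the conclusion
of Theorem~\ref{thm:all} also holds, every $m$ satisfies
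\[
\sum_im(e_i)\le(1+\epsilon^2)\,n\sum_aP(a)m(a)
\le(1-\epsilon^4)D(m,\bfy).
\]

(b) Use the assignment of Theorem~\ref{thm:direct} with
$\xi=\epsilon/2$. By the computation in Corollary~\ref{cor:main},
condition (\ref{eq:region}) holds in expectation with a margin linear
in $n$. The Chernoff bound completes the proof.
\end{IEEEproof}

Theorem~\ref{thm:direct} also allows $d$ to grow with $n$. This gives a
result for rates tending to one, although not in polynomial time.

\begin{cor}
Let the errors be i.i.d.\ on a fixed finite set of integers, with
entropy $H'>0$, and fix $b>0$. Consider RS codes over prime fields of
size $q=n^{1+o(1)}$ with $n-k=\lceil(1+b)nH'/\ln n\rceil$. In time
$\exp(n^{1-\Omega(1)})$ one can compute a list that contains the
transmitted codeword with probability $1-e^{-\Omega(n)}$.
\end{cor}
\begin{IEEEproof}
Let $P$ be the error law with a small mass moved to $*$. Take $\xi$ a
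small constant, $t=0$, and $d=\lceil n^{1/(1+b/2)}\rceil$. The right
side of (\ref{eq:region}) is $nH'(1+b)/(1+b/2)-o(n)$. Hence
(\ref{eq:region}) holds with the stated probability, and
Lemma~\ref{lem:list} produces the list.
\end{IEEEproof}

The redundancy here is within a factor $1+b+o(1)$ of the Shannon limit
$nH'/\ln q$.

\section{Conclusion}

On channels with a positive fraction of arbitrary errors, the threshold
condition can be met at a gap $\epsilon$ from capacity only with
derivatives of order exponential in $1/\epsilon$. This is so for every
long RS code, and no choice of interpolation space or multiplicities
avoids it. For cyclic codes in large characteristic and integer error
values, the exponent is the entropy of the error type.

We have not shown that $H$ is the right exponent for every evaluation
set, or in Theorem~\ref{thm:pe}(a), and the lower bounds do not cover
$\tau=0$. The threshold condition is also only a sufficient condition
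for decoding. Whether RS codes over prime fields can be list decoded in
time $n^{{\rm poly}(1/\epsilon)}$ therefore remains open. Our results
show that this cannot be achieved by lowering the order of a single
equation obtained from the threshold condition.

\end{document}
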